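# Open Sets of Linear Convergence for the Cyclic Barzilai-Borwein Method with Any Cycle Length m ≥ 4

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dai, Hager, Schittkowski, and Zhang conjectured that the cyclic Barzilai-Borwein (CBB) method with cycle length $m$ converges superlinearly in dimension $n$ whenever $m>n/2\ge3$. It is proved that the conjecture fails for every pair $(m,n)$ in this range, even if a null set of problems and starting points is excluded. For each $m\ge4$ and $n\ge6$, there is a nonempty open set of strongly convex quadratics and starting points on which, in exact arithmetic, the CBB error lies between two positive multiples of one geometric sequence. The first step may be an exact line search, and examples occur at every condition number greater than 1. The conclusion persists locally for nonquadratic functions with a Lipschitz Hessian. The proof constructs an attracting periodic orbit of the normalized iteration and uses no numerical computation.

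**Key words:** cyclic Barzilai-Borwein method, superlinear convergence, convex quadratic programming, attracting periodic orbit.

**AMS(MOS) subject classifications.** 90C30, 65K05, 37C25.

## 1 Introduction

We study the rate at which a gradient iteration

$$x_{k+1}=x_k-\alpha_kg_k,\qquad g_k=\nabla f(x_k),\qquad k\ge1,\tag{1.1}$$

approaches a minimizer $x^*\in\Re^n$ where the Hessian of $f$ is positive definite. Barzilai and Borwein (BB) [1] compute the stepsize from $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. The cyclic version (CBB) [2, 4] holds each such stepsize fixed for $m$ iterations:

$$\alpha_{mk+1}=\cdots=\alpha_{mk+m}=\frac{s_{mk}^{\mathsf T}s_{mk}}{s_{mk}^{\mathsf T}y_{mk}},\qquad k\ge1.\tag{1.2}$$

The first $m$ iterations use a given $\alpha_1$. A standard choice is the exact steplength, by which we mean the first local minimizer of $f$ along the negative gradient. Cyclic steepest descent (CSD) uses the exact steplength at the start of every cycle.

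CBB converges on strongly convex quadratics [5], and does so at least R-linearly [2]. Dai, Hager, Schittkowski, and Zhang [4] proved local R-linear convergence for nonquadratic functions. From experiments with random quadratics and random starting points, they also conjectured that the rate is superlinear when $m>n/2\ge3$. Dai and Fletcher [3] had obtained the threshold $m>n/2$ for a simplified model of CSD.

A prediction of this kind should be allowed a null set of exceptions. For instance, Li and Wang [9] exhibit linearly convergent CSD trajectories with $m>n/2$. Nevertheless, Gu [6] proves that when $m>n/2$, CSD converges doubly exponentially on every strongly convex quadratic from almost every starting point. In [7] he obtains almost everywhere results for CBB with $n=2$, and for a modified method that takes an extra sampling step in each cycle.

The negative results for (1.2) in [4, 8] concern short cycles. Periodic trajectories for $m=2$ and $n=3$ are constructed in [4]. For $m=1$ and $n\ge4$, Li, Jiang, and Hong [8] give a computer-assisted proof of linear convergence on an open set. Both results lie on the side of the transition where linear convergence was expected.

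We show that the conjecture of [4] fails throughout its range, in the almost everywhere sense as well. For every $m\ge4$ and $n\ge6$, there is a nonempty open set of quadratics and starting points on which CBB, with an exact first step, satisfies

$$C^{-1}q^k\|x_1-x^*\|\le\|x_k-x^*\|\le Cq^k\|x_1-x^*\|,\qquad k\ge1,\tag{1.3}$$

for some $q\in(0,1)$. Thus Gu's theorem has no analogue for CBB in dimension six, however large $m$ is. The only difference between the two methods on a quadratic is that CBB computes its stepsize from the preceding gradient.

Section 2 describes the normalized iteration and the plan of the construction. In Section 3 we choose parameters that make a five-dimensional linear model stable. In Section 4 we construct a periodic orbit whose linearization is governed by this model. The main result, Theorem 2, is proved in Section 5 for both quadratic and nonquadratic functions.

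## 2 The normalized iteration

Fix $m\ge4$, and set

$$M=2m,\qquad b=M-3,\qquad D=M^2-4M+1=(M-1)b-2.$$

Let $f$ be a strongly convex quadratic whose Hessian has simple spectrum $\Lambda$. Until the end of Section 4, the index $k$ counts cycles. Let $1/\mu_k$ be the stepsize of cycle $k$. Let $w_k(\lambda)$ be the squared gradient component for $\lambda$ at the start of this cycle, divided by the squared component for $\min\Lambda$.

One step multiplies the component for $\lambda$ by $1-\lambda/\mu_k$. The number $\mu_{k+1}$ is the Rayleigh quotient of the gradient used in the last step of cycle $k$. The resulting map on the states $(w_k,\mu_k)$ commutes with increasing affine changes of $\lambda$ and $\mu$. We may therefore take $\min\Lambda=-1$ and restore positivity in Section 5. Define

$$r_k(\lambda)=\frac{\lambda-\mu_k}{1+\mu_k},\qquad \pi_k=r_k\,r_{k-1}^{-2}\,w_k.\tag{2.4}$$

Provided that no $\mu_k$ belongs to $\Lambda$, the iteration reads

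$$w_{k+1}=r_k^Mw_k,\qquad\sum_{\lambda\ne-1}\pi_k(\lambda)=1.\tag{2.5}$$

We call the second equation the *balance equation*. It says that $\mu_k$ is the mean of $\Lambda$ under the weights $r_{k-1}^{-2}w_k$. The first equation implies

$$\pi_{k+1}=r_{k+1}\,r_k^b\,r_{k-1}^2\,\pi_k.\tag{2.6}$$

If $\mu_k$ has period $P$, then positive weights $w_k$ have period $P$ precisely when

$$|p(\lambda)|=1\ \text{ on }\Lambda,\qquad\text{where } p=r_1r_2\cdots r_P.\tag{2.7}$$

This criterion is also the basis of the examples in [4].

Set $\xi_k=-\log|r_k(1)|$, so that $\mu_k=\tanh(\xi_k/2)$ when $|\mu_k|<1$. If $\Lambda=\{-1,1\}$, then $\pi_k(1)=1$, and (2.6) becomes the known recurrence (see [7])

$$\xi_{k+1}+b\xi_k+2\xi_{k-1}=0.\tag{2.8}$$

Its characteristic roots are $-\gamma$ and $-\rho$, where

$$\gamma+\rho=b,\qquad\gamma\rho=2,\qquad\gamma>4,\qquad0<\rho<\tfrac12,\qquad M=\frac{(\gamma+1)(\gamma+2)}{\gamma}.\tag{2.9}$$

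The solution with initial values $U_0=0$ and $U_1=1$ is

$$U_k=(-1)^{k-1}\frac{\gamma^k-\rho^k}{\gamma-\rho}.$$

The $U_k$ are distinct integers, and $|U_k/U_l|\le\gamma^{k-l}$ for $1\le k\le l$.

Our orbit has three main eigenvalues $-1$, $1$, and $c\gg1$. It follows (2.8) closely for $N$ cycles, and then returns to its initial state through one cycle with $\mu$ near $-1$ and one with $\mu$ near $c$. During the return the components are widely separated, as in the models of [3].

To make this orbit stable, we add three eigenvalues extremely close to $\mu_2$, $\mu_3$, and a later value $\mu_j$. Their weights are too small to move the orbit appreciably. However, these weights are so sensitive to $\mu_2$, $\mu_3$, and $\mu_j$ that they change its linearization substantially. They act as feedback gains, and we select them in the spirit of pole assignment in control theory [10].

## 3 A stable linear model

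Below, $C$ denotes a constant independent of $j$, and asymptotic notation refers to $j\to\infty$. We write $a\asymp a'$ when $a/a'$ lies between two positive constants.

### 3.1. Definition of the model

Let $3<j<N$, with $K=N-j$ odd, and let $h>0$. Define

$$\bar\xi_k=-hU_k/U_j,\qquad\bar\mu_k=\tanh(\bar\xi_k/2),\qquad1\le k\le N.\tag{3.10}$$

Thus $\bar\xi_j=-h$ and $\bar\xi_N>0$. The index $i$ will always range over $\{2,3,j\}$.

Put $\bar r_{0,i}=-1$ and $\bar r_{k,i}=(\bar\mu_i-\bar\mu_k)/(1+\bar\mu_k)$ for $k\ge1$. Define sequences $\varphi^i$ by

$$\varphi^i_1=1,\qquad\varphi^i_{k+1}=\bar r_{k+1,i}\,\bar r_{k,i}^{\,b}\,\bar r_{k-1,i}^{\,2}\,\varphi^i_k\quad(k<i),\qquad\varphi^i_k=0\quad(k\ge i).\tag{3.11}$$

If $\mathbf e_l$ is the $l$-th unit sequence, then

$$\varphi^2=\mathbf e_1,\qquad\varphi^3=\mathbf e_1+\nu\mathbf e_2,\qquad\nu=\bar r_{2,3}\,\bar r_{1,3}^{\,b}\asymp\gamma^{-(M-2)j}.$$

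Here $\nu>0$, because $b$ is odd and both factors have the sign of $\bar\mu_3$.

Given nonzero real gains $\eta_2,\eta_3,\eta_j$, we define a linear map $T$ on the vectors $(X,Y,S_2,S_3,S_j)$. Set $F=\sum_i\eta_iS_i\varphi^i$ and $t_0=0$, and compute

$$t_k=X-M\sum_{l<k}t_l+2t_{k-1}+F_k\tag{3.12}$$

for $1\le k\le N$. The image under $T$ is given by

$$\begin{gathered}t_{N+1}=Y-m\sum_{k=1}^N(1-\bar\mu_k)t_k,\\ X'=X-M\sum_{k=1}^{N+1}t_k,\qquad Y'=Dt_{N+1},\qquad S_i'=S_i+t_i.\end{gathered}\tag{3.13}$$

We first solve (3.12). For a bounded sequence $F$, put

$$\Phi[F]=(1+\gamma^{-1})\sum_{l\ge1}(-\gamma)^{1-l}F_l.$$

Let $t_k[F]$, $k\ge1$, be the solution of (3.12) with $X=-\Phi[F]$, and let $v_k[F]=t_k[F]+\rho\,t_{k-1}[F]$.

**Lemma 1.** *The solution of* (3.12) *for arbitrary $X$ is $t_k=t_k[F]+(X+\Phi[F])U_k$. Moreover,*

$$v_k[F]=F_k-(1+\gamma^{-1})\sum_{l\ge k}(-\gamma)^{k-l}F_l,\tag{3.14}$$

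*and for $k\ge l$,*

$$t_k[\mathbf e_l]=-(-\rho)^{k-l}G_l,\qquad G_l=(1+\gamma^{-1})\sum_{a=0}^{l-1}(\rho/\gamma)^a-1.\tag{3.15}$$

*If $|F_k|\le\vartheta^k$ for all $k$, where $\rho<\vartheta<1$, then $|t_k[F]|\le C\vartheta^k$.*

*Proof.* Taking differences shows that (3.12) is equivalent to

$$t_1=X+F_1,\qquad t_{k+1}+bt_k+2t_{k-1}=F_{k+1}-F_k.$$

This gives the first assertion. It also shows that $v_k[F]$ is determined by $v_1=F_1-\Phi[F]$ and $v_{k+1}+\gamma v_k=F_{k+1}-F_k$. The right side of (3.14) satisfies both relations. The remaining assertions follow from $t_k[F]=\sum_{l=1}^k(-\rho)^{k-l}v_l[F]$. □

**Lemma 2.** *Let $\theta(h)=\tanh^M(h/2)$. There is an $h_0$ such that the following holds uniformly for $h$ in any compact subset of $(h_0,\infty)$. For some $\vartheta<1$,*

$$\tfrac34\le\varphi^j_{k+1}/\varphi^j_k\le\vartheta,\qquad1\le k\le j-2.\tag{3.16}$$

*For each fixed $k$, $\varphi^j_k$ converges to $\varphi^*_k$, where*

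$$\varphi_1^*=1,\qquad\varphi_k^*=\tanh^{M(k-1)-2}(h/2)\quad(k\ge2).\tag{3.17}$$

*Finally, $H=t_j[\varphi^j]$ is positive, and $H\asymp\theta(h)^j$.*

*Proof.* For $1\le k<j$ we have $|\bar\xi_k|\le h\gamma^{k-j}$, and hence

$$\frac{1-\tanh(h/2)}2\le1+\bar r_{k,j}=\frac{1+\bar\mu_j}{1+\bar\mu_k}\le\frac{1-\tanh(h/2)}{1-\tanh(h/(2\gamma))}.$$

The upper bound tends to 0 as $h\to\infty$. The multiplier in (3.11) has even degree $M$, so (3.16) follows.

Also, $\log|\bar r_{k,j}|=\log\tanh(h/2)+O(\gamma^{k-j})$. This gives (3.17) and $\varphi^j_{j-1}\asymp\theta(h)^j$. By (3.15),

$$H=\sum_{l<j}(-1)^{j-1-l}\rho^{j-l}G_l\varphi^j_l.$$

The $G_l$ increase from $1/\gamma$ to a finite limit. By (3.16), each term of this alternating sum is at least $3/2$ times the preceding one in modulus. Hence $H$ lies between the last term $\rho G_{j-1}\varphi^j_{j-1}$ and one third of that term. □

### 3.2. Choice of the gains

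**Lemma 3.** *For infinitely many $j$, the parameters $N,h,\eta_2,\eta_3,\eta_j$ can be chosen so that $T$ has spectral radius at most $1-e^{-Cj}$. These choices satisfy $K\asymp j$, $h\to h_*\in(h_0,\infty)$, and $\log|\eta_i|=O(j)$.*

*Proof.* Fix $h_*>h_0$, subject to a further largeness condition in Step 2. From now on, $\varphi^*$ is (3.17) at $h=h_*$. Put $\theta_*=\theta(h_*)\in[3/4,1)$. Let $K$ be an odd integer nearest to $j\log(1/\theta_*)/\log\gamma$, and restrict $h$ to $|h-h_*|\le j^{-1/2}$. For large $j$ we have $\gamma^K\asymp\theta_*^{-j}$ and $N\le2j$. All limits below are uniform in $h$.

*Step 1: a system with convergent coefficients.* Replace the $S_i$ by

$$V=\eta_2S_2+\eta_3S_3,\qquad R=\eta_3S_3,\qquad W=\eta_jS_j,$$

so that $F=V\mathbf e_1+\nu R\,\mathbf e_2+W\varphi^j$. Introduce an auxiliary variable $Z$ by

$$\varepsilon Z=X+\Phi[F],\qquad\varepsilon=\frac{\gamma-1}{(\gamma+2)U_N}.$$

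By Lemmas 1 and 2,

$$t_k=t_k[F]+\varepsilon U_kZ,\qquad|t_k[F]|\le C\vartheta^k(|V|+|\nu R|+|W|),\qquad k\le N.$$

In this step, $o(1)$ denotes a linear form in $(Z,V,W,\nu R)$ whose coefficients tend to zero. Equation (3.12) at $k=N$ and (2.9) give

$$X-M\sum_{k\le N}t_k=(1-M)t_N-2t_{N-1}=-(\gamma-1)Z+o(1).$$

For fixed $l$ we have $\bar\mu_l\to0$ and $\bar\mu_{N-l}\to(-1)^l$. Dominated convergence therefore gives

$$m\sum_{k\le N}\bar\mu_kt_k=m\,\frac{\gamma-1}{\gamma+2}\,Z\sum_{l\ge0}\gamma^{-l}+o(1)=\frac{\gamma+1}2Z+o(1).$$

It follows that $t_{N+1}=Y-X/2+Z+o(1)$, and $T$ takes the form

$$\begin{aligned}X'&=-(\gamma-1)Z-M(Y-X/2+Z)+o(1),\\ Y'&=D(Y-X/2+Z)+o(1),\\ W'&=\beta_3W+\beta_4Z+o(1),\\ V'&=V+\eta_2t_2[F]+\eta_3t_3[F]+o(1),\\ R'&=R+\eta_3t_3[F]+o(1),\end{aligned}\tag{3.18}$$

where

$$\beta_3=1+\eta_jH,\qquad\beta_4=\eta_j\varepsilon U_j.\tag{3.19}$$

Here $\eta_2$, $\eta_3$, and $\beta_4$ are kept bounded. The error in the equation for $W'$ is $\eta_jt_j[V\mathbf e_1+\nu R\,\mathbf e_2]$. Its coefficients are $O(\gamma^K\rho^j)=O((2/3)^j)$, as required.

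Since $\eta_2t_2+\eta_3t_3=(\eta_2-\rho\eta_3)t_2+\eta_3v_3$, the coefficients of $V$ and $W$ in $V'$ converge to

$$\beta_1=1+(\eta_2-\rho\eta_3)\frac\rho\gamma,\qquad\beta_2=(\eta_2-\rho\eta_3)t_2[\varphi^*]+\eta_3v_3[\varphi^*].\tag{3.20}$$

By (3.14),

$$v_3[\varphi^*]=\varphi_3^*\,\frac{\theta_*-1}{\gamma+\theta_*}\ne0.$$

Thus (3.20) is an affine bijection between $(\eta_2,\eta_3)$ and $(\beta_1,\beta_2)$. For the moment we ignore the first relation in (3.19), and regard $\beta=(\beta_1,\dots,\beta_4)$ and $h$ as independent parameters of (3.18).

Form the $6\times6$ matrix, with columns indexed by $Z,X,Y,W,V,R$, whose rows are the coefficients of

$$\varepsilon Z-X-\Phi[F],\quad zX-X',\quad zY-Y',\quad zW-W',\quad zV-V',\quad zR-R'.$$

Its leading $5\times5$ minor is $\varepsilon z^4+Q_j(z)$, where $\deg Q_j\le3$. Its last column is $z-1$ times the last unit vector, plus $\nu$ times a convergent column. Whenever (3.19) holds and the gains are nonzero, elimination of $Z$ gives

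$$\varepsilon\det(zI-T)=(z-1)\bigl(\varepsilon z^4+Q_j(z)\bigr)+\nu E_j(z).\tag{3.21}$$

Both $Q_j$ and $E_j$ are polynomials in $(z,\beta)$ of bounded degree, and their coefficients converge.

*Step 2: a zero of the limiting cubic.* Put

$$D_1=D+m,\qquad\ell(z)=(M+\gamma-1)z-(\gamma-1)D.$$

In the limiting $5\times5$ system, rows two to five give

$$X=-\frac{\ell(z)}{z(z-D_1)}Z,\qquad W=\frac{\beta_4}{z-\beta_3}Z,\qquad V=\frac{\beta_2}{z-\beta_1}W.$$

The determinant of their $(X,Y,W,V)$ block is $z(z-D_1)(z-\beta_1)(z-\beta_3)$. Hence $Q_j$ converges to

$$Q(z)=\ell(z)(z-\beta_1)(z-\beta_3)-\beta_4\bigl[\Phi_1\beta_2+\Phi_*(z-\beta_1)\bigr]z(z-D_1),\tag{3.22}$$

where $\Phi_1=1+\gamma^{-1}$ and $\Phi_*=\Phi[\varphi^*]>0$. This cubic vanishes identically at the point $\beta^*$ given by

$$\beta_1^*=D_1,\qquad\beta_3^*=0,\qquad\beta_4^*=\frac{M+\gamma-1}{\Phi_*},\qquad\beta_2^*=\frac{\ell(D_1)}{\Phi_1\beta_4^*}.$$

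The derivative of the map $\beta\mapsto Q$ is invertible at $\beta^*$. Indeed, let $\dot\beta$ be in its kernel. Since $\ell(0)<0<\ell(D_1)$, evaluation at $z=0$ and $z=D_1$ gives $\dot\beta_3=\dot\beta_1=0$. The leading coefficient then gives $\dot\beta_4=0$, and finally $\dot\beta_2=0$.

Let $\eta_2^*,\eta_3^*$ be the gains corresponding to $\beta^*$. As $h_*\to\infty$, the sequence $\varphi^*$ tends boundedly to $(1,1,\dots)$. Hence $\Phi_*\to1$, while $t_2[\varphi^*]\to0$ and $v_3[\varphi^*]\to0$ by (3.14). In (3.20), the number $\eta_2^*-\rho\eta_3^*$ is independent of $h_*$, and $\beta_2^*$ has a positive limit. Consequently $|\eta_3^*|$ and $|\eta_2^*|$ both tend to infinity. We fix $h_*$ so large that $\eta_2^*\eta_3^*\ne0$.

*Step 3: an exact zero.* As functions of $\beta$, the $Q_j$ converge to $Q$ in $C^1$ near $\beta^*$. By the inverse function theorem, for large $j$ the equation $Q_j\equiv0$ has a unique solution $\beta(h)$ near $\beta^*$. This solution is continuous in $h$ and tends uniformly to $\beta^*$.

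The first relation in (3.19) now reads

$$1-\beta_3(h)-\beta_4(h)B(h)=0,\qquad B(h)=-\frac{H}{\varepsilon U_j}.$$

Since $K$ is odd, $\varepsilon U_j<0$, and Lemma 2 gives $B(h)\asymp(\theta(h)/\theta_*)^j$. The left side of the equation therefore tends to $1$ at $h=h_*-j^{-1/2}$ and to $-\infty$ at $h=h_*+j^{-1/2}$. We choose $h$ to be a zero between these points. The gains are then nonzero, $\log|\eta_i|=O(j)$, and

$$\det(zI-T)=(z-1)z^4+(\nu/\varepsilon)E_j(z).\tag{3.23}$$

*Step 4: the eigenvalue near 1.* Let $E$ be the limit of $E_j$. The number $E(1)$ is the determinant of the limiting $6\times6$ system at $z=1$, with $\tilde R=\nu R$ as its last unknown. We claim that $E(1)\ne0$.

Take a solution of this system, and write $F=V\mathbf e_1+\tilde R\mathbf e_2+W\varphi^*$. Since $\eta_2^*\eta_3^*\ne0$, the last two rows give $t_2[F]=t_3[F]=0$. By (3.14), $0=v_3[F]=Wv_3[\varphi^*]$, so $W=0$. The row for $W$ gives $Z=0$. The $(X,Y)$ block has determinant $1-D_1\ne0$, so $X=Y=0$, and the first row gives $\Phi[F]=0$. Now (3.12) at $k=3$ gives $t_1[F]=0$, and at $k=1,2$ it gives $V=\tilde R=0$. This proves the claim.

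We have $\nu/|\varepsilon|\asymp\gamma^{N-(M-2)j}$, which tends to zero and is at least $e^{-Cj}$. By (3.23), four eigenvalues of $T$ tend to 0. The fifth is real and equals

$$1-(\nu/\varepsilon)\bigl(E(1)+o(1)\bigr).$$

The limiting system does not depend on the parity of $j$, whereas $\varepsilon$ has sign $(-1)^j$. The lemma follows on taking the parity for which $\varepsilon E(1)>0$. □

## 4 An attracting periodic orbit

We let $j\to\infty$ along the sequence of Lemma 3. A quantity is called *moderate* if it is $O(e^{Cj^2})$ for some $C$, and *negligible* if it is $O(e^{-Cj^2})$ for every $C$. We write $a\approx a'$ when $a-a'$ is negligible. The product of a moderate quantity and a negligible one is negligible.

By (3.10), $\bar\xi_k=(-\gamma)^{k-N}\Xi+O(\rho^k)$, where $\Xi=h\gamma^N/(\gamma^j-\rho^j)$. Set

$$d=\frac{\gamma\,\Xi}{\gamma+1}\asymp\gamma^K,\qquad\omega=\frac\gamma{\gamma-1}\in(1,\tfrac43).$$

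Thus $d$ grows exponentially with $j$. Up to errors $O(1)$, we have

$$\sum_{k=1}^N\bar\xi_k=d,\qquad\sum_{k=1}^N\max\{\bar\xi_k,0\}=\omega d,\qquad b\bar\xi_N+2\bar\xi_{N-1}=(\gamma+1)d.\tag{4.24}$$

Put $P=N+2$ and $\bar\mu_{N+1}=-1$. Since the $U_k$ are distinct integers and $|\bar\xi_i|\le h$,

$$|\bar\mu_i-\bar\mu_k|\ge e^{-Cj}\qquad(1\le k\le N+1,\ k\ne i).\tag{4.25}$$

### 4.1. Existence

**Lemma 4.** *For large $j$ there is a spectrum $\Lambda=\{-1,\lambda_2,\lambda_3,\lambda_j,1,c\}$ of six points, with $|\lambda_i|<1<c$, on which* (2.5) *has an orbit of period $P$ with positive weights and the following properties.*

(a) *For $1\le k\le N+1$, we have $|\mu_k|<1$ and $\mu_k\approx\bar\mu_k$. Also $|\lambda_i-\mu_i|=e^{-\omega d+O(j^2)}$.*

(b) *We have $1/c\approx0$, $c=e^{o(d)}$, and $0<c-\mu_P\le e^{-4d}$. Also $\pi_1(c)\le e^{-5d}$ and $w_1(c)=e^{-Dd+o(d)}$.*

(c) *We have $(\pi_k(1),\pi_k(c))\approx(1,0)$ for $1\le k\le N$, and $(\pi_k(1),\pi_k(c))\approx(0,1)$ for $k=N+1,N+2$.*

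(d) *With $\Omega_i=m(1-\mu_i)(1+\lambda_i)/(\mu_i-\lambda_i)$, we have $\Omega_i\pi_k(\lambda_i)\approx\eta_i\varphi^i_k$ for $1\le k\le P$.*

*Proof.* Set

$$L_*=\frac{(b-\omega)d}{N+2-M}\asymp\frac dj,\qquad\Delta_*=(M-1)L_*+bd.$$

Consider the box of parameters $(\zeta_1,\dots,\zeta_N,L,\Delta)$ defined by

$$|\zeta_k|\le e^{-L_*},\qquad|L-L_*|\le j^2,\qquad|\Delta-\Delta_*|\le j^2.$$

We attach a candidate orbit continuously to each point of the box, and then apply Brouwer's theorem. All estimates are uniform on the box.

*The stepsizes.* Put $\mu_0=e^L$ and $c=e^L(1+e^{-\Delta})$. Then $\xi_0=-\log|r_0(1)|\approx0$. Define

$$\xi_1=\bar\xi_1,\qquad\xi_{k+1}+b\xi_k+2\xi_{k-1}=\zeta_k-\zeta_{k+1}\quad(1\le k<N),\qquad\xi_{N+1}=-\sum_{k=0}^N\xi_k.$$

We have $\xi_k\approx\bar\xi_k$ for $1\le k\le N$, and $\xi_{N+1}=-d+O(1)$. Set $\mu_k=\tanh(\xi_k/2)$ for $1\le k\le N+1$, and extend $\mu_k$ with period $P$.

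The $\xi_k$ sum to zero over a period, so $|p(1)|=1=|p(-1)|$. Since $\log(1-\mu_k)=-\max\{\xi_k,0\}+O(1)$, (4.24) gives

$$\sum_{k=1}^{N+1}\log(1+\mu_k)=\sum_{k=1}^{N+1}\log(1-\mu_k)-\xi_0=-\omega d+O(j).\tag{4.26}$$

For each eigenvalue we will choose $w_1(\lambda)>0$ and use $w_{k+1}=r_k^Mw_k$ to define the other weights. Then (2.6) holds, and $\pi_{k+P}=p^M\pi_k$.

*The eigenvalue 1.* Choose $w_1(1)$ so that $\pi_1(1)=e^{\zeta_1}$. By (2.6), $\pi_k(1)=e^{\zeta_k}$ for $1\le k\le N$. Applying (2.6) at $k=N$ and at $k=P$ gives

$$\pi_{N+1}(1)=e^{-\gamma d+O(1)},\qquad|\pi_P(1)|=e^{-2d+O(1)}.$$

*The eigenvalues $\lambda_i$.* By (4.25) and (4.26),

$$|p(\lambda)|=|\lambda-\mu_i|\,e^{\omega d+O(j^2)}\qquad\text{for }|\lambda-\mu_i|\le e^{-d}.$$

On this interval, the term $1/(\lambda-\mu_i)$ dominates $p'/p$. Hence each side of $\mu_i$ contains exactly one solution of $|p|=1$ in the interval, at distance $e^{-\omega d+O(j^2)}$.

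Let $\lambda_i$ be the solution for which $\eta_i/\Omega_i$ has the sign of $\mu_i-\mu_1$. This selects the same side throughout the box. The requirement $\Omega_i\pi_1(\lambda_i)=\eta_i$ then determines a positive weight $w_1(\lambda_i)$.

We have $r_k(\lambda_i)\approx\bar r_{k,i}=O(1)$ for $0\le k\le i+1$, and $\bar r_{i,i}=0$. Comparison of (2.6) with (3.11) proves (d) for $k\le i+1$.

For $i+2\le k\le P$, (2.6) expresses $\pi_{P+1}(\lambda_i)/\pi_k(\lambda_i)$ as a product of $O(j)$ factors $r_l(\lambda_i)$ with $i<l\le P+1$. Each has modulus at least $e^{-Cj}$. The factor $r_{N+1}(\lambda_i)=e^{d+O(1)}$ occurs at least twice. Since $\pi_{P+1}(\lambda_i)=\pi_1(\lambda_i)$, we obtain $|\Omega_i\pi_k(\lambda_i)|\le e^{-2d+O(j^2)}$. This proves (d). In particular, $|\pi_k(\lambda_i)|\le e^{-d}$ for all $k$.

*The eigenvalue $c$.* Choose $w_1(c)$ so that the balance equation holds at $k=N+1$. Then $\pi_{N+1}(c)\approx1$, and the weight is positive. We have $r_k(c)\ge e^{L-1}$ for $1\le k\le N+1$, so (2.6) gives

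$$0<\pi_k(c)\le2e^{-M(L-1)},\qquad2\le k\le N.$$

Up to $O(1)$, the logarithms of $r_0(c)$, $r_1(c)$, $r_N(c)$, and $r_{N+1}(c)$ are $-\Delta$, $L$, $L$, and $L+d$. Thus (2.6) and (4.26) give

$$\begin{aligned}\log\pi_P(c)&=(M-1)L+bd-\Delta+O(1),\\ \log p(c)&=(N+1)L+\omega d-\Delta+O(j).\end{aligned}\tag{4.27}$$

The main terms in (4.27) vanish at $(L_*,\Delta_*)$, so both quantities are $O(j^3)$ on the box. Using $L=o(d)$, $\Delta=bd+o(d)$, and $\pi_1=p^{-M}r_1r_0^br_{N+1}^2\pi_P$, we find

$$\log\pi_1(c)=-(b^2-2)d+o(d),\qquad\log w_1(c)=-(b^2+2b-2)d+o(d).$$

Since $b\ge5$ and $b^2+2b-2=D$, all assertions in (b) follow.

*The fixed point.* The remaining conditions are the balance equations for $1\le k\le N$ and for $k=P$, together with $p(c)=1$. They can be written as $\zeta_k=\hat\zeta_k$ and $\Theta_1=\Theta_2=0$, where

$$\hat\zeta_k=\log\Bigl(1-\sum_{\lambda\ne\pm1}\pi_k(\lambda)\Bigr),\qquad\Theta_1=\log\frac{\pi_P(c)}{1-\sum_{\lambda\ne-1,c}\pi_P(\lambda)},\qquad\Theta_2=\log p(c).$$

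The estimates above give $\hat\zeta_k=O(e^{-2L_*})$ and

$$\Theta=J\begin{pmatrix}L-L_*\\ \Delta-\Delta_*\end{pmatrix}+O(j),\qquad J=\begin{pmatrix}M-1&-1\\N+1&-1\end{pmatrix},\qquad\|J^{-1}\|=O(1).$$

Hence the continuous map that sends $\zeta$ to $\hat\zeta$ and $(L,\Delta)$ to $(L,\Delta)-J^{-1}\Theta$ takes the box into itself. At a fixed point, (2.5) and (2.7) hold. The balance equation at $k=P$ gives $\pi_P(c)\approx1$, which completes (c). □

### 4.2. Attraction and the initial stepsize

We call a state $(w,\mu)$ *exact* if $\sum_\lambda(\lambda-\mu)w(\lambda)=0$. Such a state corresponds to a cycle that begins with an exact line search. As noted in [8], the basin of an attracting orbit need not contain an exact state, so this requires a separate argument.

**Theorem 1.** *For every $m\ge4$, there is a spectrum of six points on which* (2.5) *has a periodic orbit with positive weights such that:*

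(i) *the derivative of the period map has spectral radius less than 1;*

(ii) *the basin of attraction contains an exact state with positive weights.*

*Proof.* We use the orbit of Lemma 4 with $j$ large. As coordinates of the state in cycle $k$, take

$$\log w_k(1),\qquad\log w_k(c),\qquad\Omega_i^{-1}\log w_k(\lambda_i),$$

together with a stepsize coordinate. The latter is $\log(c-\mu_k)$ if $k=P$, and $\xi_k$ for the other $k\in[1,P+1]$. The constants $\Omega_i$ are those of the periodic orbit. Denote the variations of these coordinates by $X_k$, $Y_k$, $S_{i,k}$, and $t_k$.

Let $u_k(\lambda)$ be the derivative of $\log|r_k(\lambda)|$ with respect to the stepsize coordinate:

$$u_k(\lambda)=\frac{(1-\mu_k)(1+\lambda)}{2(\mu_k-\lambda)}\quad(k\ne P),\qquad u_P(\lambda)=\frac{(c-\mu_P)(1+\lambda)}{(\lambda-\mu_P)(1+\mu_P)}.$$

For $k\ne P$ we have $u_k(1)=-1$ and $u_k(c)\approx-(1-\mu_k)/2$. Also $Mu_i(\lambda_i)=\Omega_i$, while $u_k(\lambda_i)=O(e^{Cj})$ for $k\ne i$ by (4.25). Finally, $u_P(c)\approx1$ and $u_P(\lambda)\approx0$ for $\lambda\ne c$.

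If $a_k$ is the variation of $\log w_k$, differentiation of (2.5) gives

$$a_{k+1}=a_k+Mu_kt_k,\qquad\sum_{\lambda\ne-1}\pi_k\,(a_k+u_kt_k-2u_{k-1}t_{k-1})=0.\tag{4.28}$$

By Lemma 4(d), the products $\pi_ku_k$ and $\pi_ku_{k-1}$ are negligible at each $\lambda_i$. This includes $k=i$ and $k=i+1$, because $\varphi^i_k=0$ there.

We now discard all negligible coefficients. The first equation in (4.28) becomes

$$\begin{aligned}X_{k+1}&=X_k-Mt_k,&Y_{k+1}&=Y_k-m(1-\bar\mu_k)t_k\qquad(1\le k\le N+1),\\ X_{P+1}&=X_P,&Y_{P+1}&=Y_P+Mt_P.\end{aligned}$$

In addition, $S_{i,k}$ increases by $t_i$ during cycle $i$ and is otherwise constant. With $F=\sum_i\eta_iS_{i,1}\varphi^i$, the second equation becomes

$$\begin{aligned}t_k&=X_k+2t_{k-1}+F_k\quad(2\le k\le N),&t_{N+1}&=Y_{N+1},\\ t_P&=-Y_P-2t_{N+1},&t_{P+1}&=X_{P+1}+\textstyle\sum_i\eta_iS_{i,P+1}.\end{aligned}$$

In particular, $Y_P=(1-M)t_{N+1}$, $t_P=bt_{N+1}$, and $Y_{P+1}=Dt_{N+1}$.

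Let $\hat T$ be the $6\times6$ matrix that these equations define over one period. Its range lies in the hyperplane $t=X+\sum_i\eta_iS_i$. On this hyperplane it acts as $T$, by (3.12) and (3.13). Its eigenvalues are therefore 0 and those of $T$.

Each of the $P=O(j)$ one-cycle matrices has norm $O(e^{Cj})$. Hence $\hat T$ is moderate, and the derivative $\Psi'$ of the true period map satisfies $\Psi'\approx\hat T$. Schur triangularization followed by a diagonal scaling gives a norm $\|\cdot\|_*$, equivalent to the Euclidean norm up to moderate factors, in which $\|\hat T\|_*\le1-e^{-Cj}$. Here $C$ is enlarged from Lemma 3. Thus $\|\Psi'\|_*<1$, which proves (i).

Next we show that the basin contains the ball $\mathcal B$ of radius $e^{-2d}$ about $(w_1,\mu_1)$ in this norm. Move the initial state outward along a radius of $\mathcal B$. Suppose that, so far, every $w_k(\lambda)$ and every $\lambda-\mu_k$, for $\lambda\in\Lambda$ and $1\le k\le P+1$, has stayed within relative distance $e^{-d/2}$ of its periodic value.

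The quantities $\pi_k$ and $u_k$ are constant multiples of products of fixed integer powers of these numbers. Hence all the estimates used in (4.28) remain valid. The coordinates in every cycle then have moderate derivatives with respect to the initial state, so they have moved by at most $e^{-2d+O(j^2)}$. By Lemma 4(a), the relative changes in $w_k(\lambda)$ and $\lambda-\mu_k$ are at most

$$e^{-(2-\omega)d+O(j^2)}<\tfrac12e^{-d/2}.$$

By continuity, the supposition holds along the whole radius. Therefore $\Psi'\approx\hat T$ throughout $\mathcal B$, and $\Psi$ is a contraction of $\mathcal B$.

It remains to reach $\mathcal B$ from an exact state. The function

$$\mu\mapsto\sum_{\lambda\in\Lambda}(\lambda-\mu)^{1-M}w_1(\lambda)$$

runs from $-\infty$ to $+\infty$ on $(1,c)$. Let $\tilde\mu$ be a zero. Put $\tilde r(\lambda)=(\lambda-\tilde\mu)/(1+\tilde\mu)$ and $\tilde w=\tilde r^{-M}w_1$. The state $(\tilde w,\tilde\mu)$ is exact, and one cycle takes it to $(w_1,\tilde\mu_1)$ for some $\tilde\mu_1$.

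The equation for $\tilde\mu$ reads

$$\tilde r(c)^{1-M}w_1(c)=\sum_{\lambda\ne c}|\tilde r(\lambda)|^{1-M}w_1(\lambda).\tag{4.29}$$

The right side is at least 1, so $\tilde r(c)^{M-1}\le w_1(c)$. Since $D/(M-1)>4$, Lemma 4(b) gives $c-\tilde\mu\le e^{-4d}$. The right side of (4.29) is then bounded, and consequently

$$\tilde r(c)^{-2}w_1(c)=O(\tilde r(c)^b)\le e^{-5d}.$$

Lemma 4(b) also gives $r_0(c)^{-2}w_1(c)\le e^{-5d}$ and $|\tilde\mu-\mu_0|\le e^{-4d}$.

Now $\tilde\mu_1$ and $\mu_1$ are the means of $\Lambda$ under the weights $\tilde r^{-2}w_1$ and $r_0^{-2}w_1$. Both families have weight 1 at $-1$, and they differ by $O(e^{-4d})$ at each $\lambda\ne c$. The eigenvalue $c=e^{o(d)}$ contributes $O(e^{-4d})$ to either mean. Hence $\tilde\mu_1-\mu_1=O(e^{-4d})$, and $(w_1,\tilde\mu_1)\in\mathcal B$. This proves (ii). □

## 5 Linear convergence on an open set

We now return to the original iteration. The passage to higher dimensions follows the method of [8], in which eigenvalues are added whose components decay along the periodic orbit.

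**Theorem 2.** *Let $m\ge4$, $n\ge6$, and $\kappa>1$. There exist*

- *an open set $\mathcal A$ of symmetric positive definite $n\times n$ matrices, containing a matrix with condition number $\kappa$,*
- *a nonempty open cone $\mathcal C\subset\Re^n\setminus\{0\}$ and a nonempty open interval $\mathcal I\subset(0,\infty)$,*
- *a constant $C$ and, for each $A\in\mathcal A$, a number $q=q(A)\in(0,1)$,*

*with the following property. Suppose that $f$ has a Lipschitz continuous Hessian near $x^*$, that $\nabla f(x^*)=0$, and that $\nabla^2f(x^*)=A\in\mathcal A$. Then there is a $\delta>0$ such that, whenever*

$$x_1-x^*\in\mathcal C,\qquad\|x_1-x^*\|<\delta,\qquad\alpha_1\in\mathcal I,$$

*the CBB iterates satisfy* (1.3) *and the stepsizes approach a periodic sequence. The exact steplength at each such $x_1$ belongs to $\mathcal I$. If $f$ is quadratic, one can take $\delta=\infty$.*

*Proof.* Take the spectrum and orbit of Theorem 1. On the interval $(-1,\min_k\mu_k)$ we have $0<|r_k|<1$ for all $k$, so $0<|p|<1$. Add $n-6$ distinct eigenvalues from this interval, with weight zero. Map $[-1,c]$ affinely and increasingly onto $[1,\kappa]$, and let $A_0$ be the diagonal matrix with the resulting spectrum. From now on, the $\mu_k$ refer to this positive spectrum.

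Use $z=(w,\mu)$ as the state. The period map is rational in $z$ and in the eigenvalues, and it is regular at the periodic state. Its derivative there is block triangular. One diagonal block is covered by Theorem 1(i), and the other has the eigenvalues $p(\lambda)^M\in(0,1)$ belonging to the added points.

The spectrum of $A_0$ is simple, so its eigenvalues and eigenvectors vary smoothly under perturbation. By the implicit function theorem, the period map $\Psi_A$ has a fixed point $z_A$ depending continuously on $A$ near $A_0$. In a suitable norm, there are constants $\sigma<1$ and $\tau>0$, independent of such $A$, for which

$$\|\Psi_A(z)-z_A\|\le\sigma\|z-z_A\|\qquad\text{when }\|z-z_A\|\le\tau.$$

Using the stepsizes along the orbit of $z_A$, define $q\in(0,1)$ by

$$q^P=\prod_{k=1}^P\bigl(1-\lambda_{\min}(A)/\mu_k\bigr).$$

For the function $f$, a gradient step near $x^*$ satisfies

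$$g_{k+1}=(I-\alpha_kA_k)g_k,\qquad\frac{s_k^{\mathsf T}y_k}{s_k^{\mathsf T}s_k}=\frac{g_k^{\mathsf T}A_kg_k}{g_k^{\mathsf T}g_k},\tag{5.30}$$

where $A_k=\int_0^1\nabla^2f(x_k+ts_k)\,dt=A+O(\|g_k\|)$. Define the state using the eigenvectors of $A$. At the start of period $l$, let $\epsilon_l$ be its distance from $z_A$, and let $\Gamma_l$ be the modulus of the gradient component for $\lambda_{\min}(A)$.

Along the periodic orbit the weights are bounded, and the factors $1-\lambda_{\min}(A)/\mu_k$ are bounded away from zero. Thus, if $\epsilon_l\le\tau$ and both $\tau$ and $\Gamma_l$ are small, then $\|g_k\|\asymp\Gamma_l$ throughout the period. Moreover, (5.30) gives

$$\epsilon_{l+1}\le\sigma\epsilon_l+C_f\Gamma_l,\qquad\Bigl|\log\frac{\Gamma_{l+1}}{q^{mP}\Gamma_l}\Bigr|\le C\epsilon_l+C_f\Gamma_l.\tag{5.31}$$

The constant $C_f$ depends on the Lipschitz constant of the Hessian, and it is zero for a quadratic.

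Decrease $\tau$ so that $q^{mP}e^{(C+1)\tau}$ is bounded away from 1 from below. If $\epsilon_0\le\tau$ and $C_f\Gamma_0\le(1-\sigma)\tau$, induction in (5.31) shows that $\epsilon_l\le\tau$ for all $l$ and that $\Gamma_l$ decreases geometrically. For small $\Gamma_0$, the iterates therefore stay where (5.30) is valid.

The first inequality in (5.31) now shows that $\sum_l\epsilon_l$ is uniformly bounded. The second then gives $\Gamma_l\asymp q^{mPl}\Gamma_0$. Since $\|g_k\|\asymp\|x_k-x^*\|$, this is the required two-sided estimate from period 0 onward. Since $\epsilon_l\to0$, the stepsizes approach those of the periodic orbit.

Finally, let $\tilde g$ be a gradient for $A_0$ that represents the exact state of Theorem 1(ii), with the added components equal to zero. Let $\tilde\alpha$ be its exact steplength. A fixed number of cycles brings this state within $\tau/2$ of $z_{A_0}$.

Take $\mathcal I$ to be a short interval about $\tilde\alpha$, $\mathcal C$ a narrow open cone about $A_0^{-1}\tilde g$, and $\mathcal A$ a small neighborhood of $A_0$. By continuity and (5.30), for small $\delta$ the same number of cycles leads from all the stated initial data to $\epsilon_0\le\tau$ and $C_f\Gamma_0\le(1-\sigma)\tau$. During these cycles $\|g_k\|\asymp\|g_1\|$, so (1.3) holds for all $k$.

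The exact steplength at $x_1$ is $g_1^{\mathsf T}g_1/g_1^{\mathsf T}Ag_1+O(\|g_1\|)$, with no error term for a quadratic. It belongs to $\mathcal I$ after $\mathcal C$, $\mathcal A$, and $\delta$ are reduced further. For a quadratic the iteration is homogeneous in $x_1-x^*$, so no bound $\delta$ is needed. □

The inequalities $m>n/2\ge3$ imply $m\ge4$ and $n\ge6$. Hence Theorem 2 applies to every pair in the conjecture of [4]. For quadratics, it gives

$$\lim_{k\to\infty}\|x_k-x^*\|^{1/k}=q>0$$

for all $(A,x_1-x^*)$ in the open set $\mathcal A\times\mathcal C$. This excludes both R-superlinear and Q-superlinear convergence on a set of positive Lebesgue measure.

## 6 Conclusion and discussion

For $m\ge4$ and $n\ge6$, the local R-linear convergence theorem of [4] cannot be strengthened to superlinear convergence by discarding a null set of Hessians and starting points. No choice of a larger fixed cycle length repairs the conjecture, and neither does a bound on the condition number.

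The proof shows where CBB and CSD part ways. In logarithmic coordinates, the cycle map of CSD has constant Jacobian determinant $1-2m$ [6]. For $m\ge2$, this rules out an attracting orbit with positive weights. In CBB, the delay produces the second root $-\rho$ of (2.8). Both $\beta_1-1$ in (3.20) and $\beta_3-1$ in (3.19) carry a factor $\rho$, so it is the delay that allows the gains to cancel the cubic (3.22).

The sets constructed here are extremely small, and the spectra involve widely separated scales. The result concerns exact arithmetic and is consistent with the superlinear convergence seen in the random experiments of [4]. We have not estimated the probability of linear convergence for a random problem, nor determined which spectra admit almost everywhere superlinear convergence. The construction does not cover $m\le3$ or $n\le5$, which lie outside the conjectured range.
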